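# Convergence of Interior-Point Gradient Iterates on Convex, Quasiconvex and Subanalytic Functions: An Exact Condition on the Diagonal Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang proved that the iterates of interior-point gradient methods for simple-bound constrained problems converge or tend to infinity when the objective is L-nonlinear. For a convex objective, that hypothesis rules out multiple minimizers. We remove it for scalings that vary arbitrarily between two constant multiples of $\varphi(h)$, where $h$ is the Coleman–Li vector and the profile $\varphi$ satisfies mild monotonicity and doubling conditions. If $\int_0^1\varphi^{-1/2}<\infty$, the iterates either tend to infinity or converge with finite length to a KKT point. This holds for every continuously differentiable objective that is convex, or quasiconvex with a locally Lipschitz gradient, or subanalytic. If the integral is infinite, convergence can fail on a convex quadratic in three variables. For convex objectives and $\varphi(t)=t^{1+\nu}$ with $0\le\nu<1$, the iterates converge if and only if a minimizer exists.

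**Key Words.** Interior-point gradient method, variable diagonal scaling, quasiconvex function, finite length, global convergence.

## 1 Introduction

A gradient method for minimizing a function $f$ over a box can be kept strictly feasible by damping those components of the gradient that push the iterate toward a nearby bound. Zhang [20] studied a broad class of such diagonal scalings, called consistent, under an Armijo–Wolfe line search. Assuming that $\nabla f$ is Lipschitz continuous on compact sets, he showed that all limit points are Karush–Kuhn–Tucker (KKT) points. He also showed that a sequence with a limit point converges if $f$ is L-nonlinear.

L-nonlinearity works by making limit points isolated. It therefore says nothing about a convex problem with more than one solution. In this paper we treat such problems without changing the algorithm.

The existing approaches to non-isolated solutions are mainly of two kinds. The first uses convexity to show that some distance to the solutions almost decreases. It covers steepest descent on quasiconvex functions [15], and flows and methods built from a fixed Bregman kernel [2, 3]. Its variable-metric versions impose a summability condition on the changes of the metric [7, 11, 18]. Zhang's scalings do not satisfy such conditions in general: they may contain arbitrary bounded multipliers, and they jump when a partial derivative changes sign.

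The second approach uses error bounds or Łojasiewicz inequalities. Absil, Mahony and Andrews [1] treated unconstrained analytic problems in this way. Tseng, Bomze and Schachinger [19] obtained iterate convergence results for a first-order interior-point method on quadratic programs; see also the related Hessian barrier method [6]. Recently Chen and So [9] and Chen, Fan and So [8] proved convergence of bounded Bregman iterates, up to the boundary, for subanalytic objectives. In [8] the reciprocal $\varphi$ of the kernel's second derivative is globally subanalytic and $\varphi^{-1/2}$ is integrable at the boundary. This approach does not reach all smooth convex functions, which need not satisfy any Kurdyka–Łojasiewicz inequality [4].

Our main result covers convex and quasiconvex functions with no such inequality and no condition on how the multipliers change between iterations. We do not know of a published result of this kind even when there are no bounds. We also cover subanalytic functions, allowing profiles that are not subanalytic. Finally, we prove that integrability of $\varphi^{-1/2}$ is necessary for each of these statements.

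The main tool is an inequality for convex hulls of finite sequences (Lemma 3). Its proof uses the integral of a support function as a potential. That idea is due to Manselli and Pucci [17] and underlies the length bounds for self-contracted curves and gradient descent in [12, 14]. Our sequences need not be self-contracted, and we combine the potential with an induction on the dimension.

### 1.1 Standard form

As in [20], the indices $1,\dots,n$ are partitioned into sets $I_0,I_1,I_2$, and the problem is

$$\min\{f(x):x\in\mathcal F\},\qquad \mathcal F=\{x\in\Re^n:\ 0\le [x]_{I_1},\ \ 0\le [x]_{I_2}\le 1\}. \tag{1}$$

Throughout, $f$ is continuously differentiable on $\mathcal F$. Define

$$[h^+(x)]_i=\begin{cases}1,& i\in I_0,\\ \min(1,[x]_i),& i\in I_1\cup I_2,\end{cases}\qquad [h^-(x)]_i=\begin{cases}1,& i\in I_0\cup I_1,\\ 1-[x]_i,& i\in I_2.\end{cases}$$

Set $[h(x)]_i=[h^+(x)]_i$ if $[\nabla f(x)]_i>0$, and $[h(x)]_i=[h^-(x)]_i$ otherwise. This is Zhang's version of the vector of Coleman and Li [10]. A point $x\in\mathcal F$ is a KKT point exactly when $h(x)\circ\nabla f(x)=0$.

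### 1.2 Notations

We write $[x]_i$ for a component of $x$ and $\circ$ for the componentwise product. Scalar functions and inequalities apply to vectors componentwise. The norm $\|\cdot\|$ is Euclidean, $\mathcal B(x,\rho)$ is an open ball, and $\operatorname{conv}$ denotes the convex hull. We abbreviate $g_k=\nabla f(x_k)$ and $h_k=h(x_k)$. A sequence has *finite length* if $\sum_k\|x_{k+1}-x_k\|<\infty$.

Section 2 recalls the algorithm, and Section 3 states the results. Convergence is proved in Section 4. Section 5 gives the counterexample, and Section 6 discusses the hypotheses.

## 2 Interior-Point Gradient Algorithm

The following is the algorithm of [20].

**IPG Algorithm.** Fix $\tau\in(0,1)$, $\hat\alpha\ge1$, $0<c_1<c_2<1$ and $x_0\in\operatorname{int}(\mathcal F)$. For $k=0,1,\dots$:

1. Pick a scaling $d_k>0$ and put $p_k=-d_k\circ g_k$.
2. Put $\hat\alpha_k=\sup\{\alpha:x_k+\alpha p_k\in\mathcal F\}$ and pick $\tau_k\in[\tau,1)$.
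3. Take any $\alpha_k\in(0,\min(\hat\alpha,\tau_k\hat\alpha_k)]$ satisfying (2) and (3) below. If there is none, take the right endpoint.
4. Put $x_{k+1}=x_k+\alpha_kp_k$.

The conditions in step 3 are those of Armijo and Wolfe:

$$f(x_k+\alpha_kp_k)\le f(x_k)+c_1\alpha_kg_k^Tp_k, \tag{2}$$

$$\nabla f(x_k+\alpha_kp_k)^Tp_k\ge c_2\,g_k^Tp_k. \tag{3}$$

Condition (2) holds at every iteration. Indeed, if it fails at the right endpoint, the mean value theorem gives a shorter step satisfying both conditions. Thus, with $\omega_k=-\alpha_kg_k^Tp_k\ge0$,

$$f(x_k)-f(x_{k+1})\ge c_1\omega_k,\qquad \|x_{k+1}-x_k\|^2\le\hat\alpha\|d_k\|_\infty\,\omega_k. \tag{4}$$

The scaling sequence is *consistent* if $d_k=s_k\circ h_k$, where $\{s_k\}$ is positive and bounded, and a subsequence of $[s_k]_i$ can tend to zero only if the same subsequence of $[h_k]_i$ does.

## 3 Main Result

### 3.1 Scaling Profiles

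**Definition 1.** A *profile* is a function $\varphi:(0,1]\to(0,1]$ with $\varphi(1)=1$ such that $\varphi(t)/t$ is nondecreasing, $\varphi(t)/t^2$ is monotone, and $\varphi(t)\le D\varphi(t/2)$ for some constant $D$. The profile is *integrable* if

$$\int_0^1\frac{dt}{\sqrt{\varphi(t)}}<\infty. \tag{5}$$

A scaling sequence *has profile* $\varphi$ if there are constants $0<\gamma_1\le\gamma_2$ with

$$\gamma_1\varphi(h_k)\le d_k\le\gamma_2\varphi(h_k)\quad\text{for all }k. \tag{6}$$

Every profile is increasing and satisfies $\varphi(t)\le t$, and every sequence satisfying (6) is consistent.

The profiles $t^{1+\nu}$, $\nu\ge0$, give exactly the family (18) of [20]. They are integrable for $\nu<1$, and $\nu=1$ corresponds to affine scaling. The profile $t^2(1+\beta^{-1}\log(1/t))^\beta$, $\beta>0$, is integrable exactly when $\beta>2$.

For an integrable profile, $\varphi(t)/t^2$ must be nonincreasing, since otherwise $\varphi(t)\le t^2$. Such a profile is therefore continuous, and it satisfies $\varphi(t)\ge t^2$ and $\varphi(t/2)\ge\varphi(t)/4$.

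### 3.2 Classes of Functions

A function is *quasiconvex* on a convex set $V$ if its sublevel sets in $V$ are convex. It is *subanalytic* on a compact set $V$ if its graph over $V$ is a subanalytic set. On the intersection of a box with a closed ball, this includes all real-analytic and all semialgebraic functions. Following [20], $f$ is *L-nonlinear* at $\hat x$ if $\hat x$ is an isolated point of

$$\{x:\ f(x)=f(\hat x),\ \ \nabla f(\hat x)^T(x-\hat x)=0\}.$$

### 3.3 Global Convergence

**Theorem 1.** *Let $f$ be continuously differentiable on $\mathcal F$, and let $\{x_k\}$ be generated by the IPG algorithm with a consistent scaling sequence. Then $f(x_k)\to-\infty$ or $\|x_{k+1}-x_k\|\to0$, and every limit point is a KKT point. Suppose that $\|x_k\|\not\to\infty$, and let $\hat x$ be a limit point.*

**(1)** *If $f$ is L-nonlinear at $\hat x$, then $x_k\to\hat x$.*

**(2)** *Suppose that the scaling sequence has an integrable profile and that, on $V=\mathcal F\cap\operatorname{cl}\mathcal B(\hat x,\rho)$ for some $\rho>0$, the function $f$ is*

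- *(a) convex, or*
- *(b) quasiconvex with a Lipschitz continuous gradient, or*
- *(c) subanalytic.*

*Then $\{x_k\}$ has finite length and converges to $\hat x$.*

Up to and including part (1), this is Zhang's theorem without the Lipschitz assumption. Part (2) is the main contribution. For convex functions and power profiles we can also decide when divergence occurs.

**Theorem 2.** *Let $f$ be convex and continuously differentiable on $\mathcal F$, and let $X^*$ be the solution set of (1). Let the scaling sequence have profile $t^{1+\nu}$ with $0\le\nu<1$. If $X^*=\emptyset$, then $\|x_k\|\to\infty$. Otherwise $\{x_k\}$ converges to a point of $X^*$, and*

$$\sum_k\|x_{k+1}-x_k\|\le C\Big(1+\sup_k\operatorname{dist}(x_k,X^*)\Big)<\infty,$$

*where $C$ depends only on $n,\nu,c_1,\gamma_1,\gamma_2$.*

On a bounded box, the length is thus bounded independently of the convex function and of the starting point.

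**Theorem 3.** *Let $\varphi$ be a profile that is not integrable. For any admissible $\tau,\hat\alpha,c_1,c_2$, the IPG algorithm applied to*

$$\min\Big\{[x]_1+\tfrac12([x]_2+[x]_3)^2:\ x\in\Re^3,\ [x]_1\ge0\Big\} \tag{7}$$

*has a run whose scaling sequence has profile $\varphi$ and whose iterates are bounded but do not converge.*

The objective in (7) satisfies (a), (b) and (c). Hence (5) is the exact condition on the profile in each of the three cases.

## 4 Proof of Convergence

Lemma 1 proves Theorem 1 through part (1). Lemmas 2 and 3 give the geometric inequality. Lemmas 4–6 apply it to the iterates, which yields cases (a) and (b) and Theorem 2. Lemma 7 handles case (c).

### 4.1 Limit points

If the iterates have a limit point $\hat x$, then $f(x_k)\downarrow f(\hat x)$, so the following lemma applies.

**Lemma 1.** *Let the scaling sequence be consistent and $\{f(x_k)\}$ be bounded below. Then $\|x_{k+1}-x_k\|\to0$, and every limit point $\hat x$ is a KKT point. If $f$ is L-nonlinear at $\hat x$, then $x_k\to\hat x$.*

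*Proof.* By (4), $\omega_k\to0$ and $\|x_{k+1}-x_k\|\to0$.

Suppose that $x_k\to\hat x$ along a subsequence $\mathcal K$ and that $[h(\hat x)\circ\nabla f(\hat x)]_i\ne0$. Then $[h]_i$ is continuous at $\hat x$. By consistency, $[d_k]_i$ is bounded away from zero on $\mathcal K$. So $-g_k^Tp_k\ge c>0$ for large $k\in\mathcal K$, and $\alpha_k\to0$ on $\mathcal K$.

On the other hand, $\hat\alpha_k\ge1/\|s_k\circ g_k\|_\infty$ is bounded away from zero on $\mathcal K$. For large $k\in\mathcal K$ the step is therefore not the right endpoint, and (3) gives $(g_{k+1}-g_k)^Tp_k\ge(1-c_2)c$. This is impossible, because $p_k$ is bounded and $g_{k+1}-g_k\to0$ on $\mathcal K$.

The last assertion follows by Zhang's argument. A limit point $x'$ close to $\hat x$ is a KKT point with $f(x')=f(\hat x)$. Whenever $[\nabla f(\hat x)]_i\neq0$, the $i$-th components of both points lie on the same bound. Hence $\nabla f(\hat x)^T(x'-\hat x)=0$, and L-nonlinearity gives $x'=\hat x$. A sequence with vanishing steps and an isolated limit point converges. ∎

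### 4.2 An inequality for convex hulls

We first prove a dual form of the inequality, which is suited to induction.

**Lemma 2.** *For every integer $m\ge0$ and every $\epsilon>0$ there is a constant $C_m(\epsilon)\ge1$ with the following property. Let $w_1,\dots,w_N$ lie in the closed unit ball of $\Re^m$, let $W$ be their convex hull, and let $\sigma:W\to\Re$ be convex. Let $\ell_1,\dots,\ell_N$ be affine functions with gradients $z_1,\dots,z_N$, and let $a_k\ge0$ satisfy*

$$\ell_k(w_k)\ge a_k+\max\{\sigma(w_k),\ell_{k+1}(w_k),\dots,\ell_N(w_k)\},\qquad k=1,\dots,N. \tag{8}$$

*Then $\sum_k a_k\le\epsilon\Lambda+C_m(\epsilon)\,T$, where*

$$\Lambda=\sum_{k<N}\|z_{k+1}-z_k\|,\qquad T=\max_k\sup_W(\ell_k-\sigma).$$

*Proof.* A convex function is bounded below on a bounded convex set, so $0\le T<\infty$. For $m=0$ the functions are constants, and (8) telescopes to $\sum a_k\le T$.

Let $m\ge1$, and put $C'=C_{m-1}(\epsilon/3)$ and $\delta=\epsilon/(6C')$. Call a set of indices *thin* if its points $w_k$ all lie within distance $\delta$ of one affine hyperplane.

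*Step 1: the thin case.* We claim that if $\{1,\dots,N\}$ is thin, then

$$\sum_k a_k\le\tfrac23\epsilon\Lambda+C'T. \tag{9}$$

Subtracting $\ell_N$ from $\sigma$ and from every $\ell_k$, we may assume $z_N=0$. Put $R_k=\sum_{l=k}^{N-1}\|z_{l+1}-z_l\|$. Then $\|z_k\|\le R_k\le\Lambda$, and $\|z_k-z_l\|\le R_k-R_l$ for $l>k$.

Let $\pi$ be the orthogonal projection onto the hyperplane $H$, so that $\|w-\pi w\|\le\delta$ on $W$. Define

$$\ell_k'=\ell_k|_H+\delta R_k,\qquad \sigma'(w')=\inf\{\sigma(w):w\in W,\ \pi w=w'\}.$$

The function $\sigma'$ is finite and convex on $\pi W$. For $l>k$,

$$(\ell_k'-\ell_l')(\pi w_k)\ge(\ell_k-\ell_l)(w_k)-\delta\|z_k-z_l\|+\delta(R_k-R_l)\ge a_k.$$

For $w\in W$ we also have

$$\ell_k(w)\le\ell_k'(\pi w)\le\ell_k(w)+2\delta\Lambda.$$

The left inequality gives $(\ell_k'-\sigma')(\pi w_k)\ge a_k$, so the new data satisfy (8). The right inequality gives $\sup_{\pi W}(\ell'_k-\sigma')\le T+2\delta\Lambda$.

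The points $\pi w_k$ lie in the unit ball of $H$ centered at $\pi(0)$, and restriction to $H$ does not increase $\Lambda$. The induction hypothesis yields $\sum a_k\le\epsilon\Lambda/3+C'(T+2\delta\Lambda)$, which is (9).

*Step 2: division into blocks.* In general, divide $\{1,\dots,N\}$ from left to right into blocks, ending each block as soon as it ceases to be thin. Only the last block can be thin. On $W$, put

$$\sigma_k=\max\{\sigma,\ell_k,\dots,\ell_N\},\qquad \sigma_{N+1}=\sigma.$$

For a block $I=\{i,\dots,j\}$, let $W_I=\operatorname{conv}\{w_k:k\in I\}$ and

$$\Lambda_I=\sum_{i\le k<j}\|z_{k+1}-z_k\|,\qquad T_I=\max_{k\in I}\sup_{W_I}(\ell_k-\sigma_{j+1}).$$

The set $I\setminus\{j\}$ is thin or empty, so (9) applies to it with $\sigma_{j+1}$ in place of $\sigma$. Since also $a_j\le T_I$,

$$\sum_{k\in I}a_k\le\tfrac23\epsilon\Lambda_I+(C'+1)T_I. \tag{10}$$

For the last block, $T_I\le T$.

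*Step 3: blocks that are not thin.* In such a block we can choose $m+1$ points successively, each farther than $\delta$ from the affine hull of those already chosen. Hence $\operatorname{vol}(W_I)\ge\delta^m/m!$.

Fix $w\in W_I$, choose $l\in I$ maximizing $\ell_l(w)$, and let $u=\ell_l-\sigma_{j+1}$. For $k\in I$, condition (8) gives

$$u(w_k)\ge(\ell_l-\ell_k)(w_k)\ge(\ell_l-\ell_k)(w)-2\Lambda_I\ge-2\Lambda_I.$$

As $u$ is concave, $u\ge-2\Lambda_I$ on $W_I$. For $\theta\in(0,1/2]$, concavity then gives

$$\sigma_i-\sigma_{j+1}\ \ge\ u\ \ge\ (1-\theta)u(w)-2\theta\Lambda_I\qquad\text{on }(1-\theta)w+\theta W_I.$$

This subset of $W$ has volume at least $(\theta\delta)^m/m!$, and $\sigma_i-\sigma_{j+1}\ge0$ on all of $W$. Integrating, and then taking the supremum over $w$, we obtain

$$T_I\le4\theta\Lambda_I+\frac{2\,m!}{(\theta\delta)^m}\int_W(\sigma_i-\sigma_{j+1}). \tag{11}$$

Choose $\theta=\min\{1/2,\ \epsilon/(12(C'+1))\}$, insert (11) in (10), and sum over the blocks. We have $\sum_I\Lambda_I\le\Lambda$, and the integrals add up to at most $\int_W(\sigma_1-\sigma)\le2^mT$. The lemma follows with

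$$C_m(\epsilon)=(C'+1)\big(1+2^{m+1}m!\,(\theta\delta)^{-m}\big).\qquad ∎$$

**Lemma 3.** *For $z_1,\dots,z_N\in\Re^m$, a nonempty set $Z\subset\Re^m$ and $\epsilon>0$,*

$$\sum_{k=1}^N\operatorname{dist}\big(z_k,\operatorname{conv}(Z\cup\{z_{k+1},\dots,z_N\})\big)\le\epsilon\sum_{k<N}\|z_{k+1}-z_k\|+C_m(\epsilon)\max_k\operatorname{dist}(z_k,Z).$$

*Proof.* Let $a_k$ be the $k$-th distance on the left. If $a_k=0$, put $w_k=0$. Otherwise, projection onto the closure of the $k$-th hull gives a unit vector $w_k$ with $w_k^T(z_k-y)\ge a_k$ for all $y$ in that hull.

Let $\ell_k(w)=z_k^Tw$ and $\sigma(w)=\sup_{y\in Z}y^Tw$. The function $\sigma$ is finite at each $w_k$, hence on their convex hull. Condition (8) holds, and $\ell_k-\sigma\le\operatorname{dist}(z_k,Z)$ on the unit ball. Apply Lemma 2. ∎

### 4.3 Convex and quasiconvex functions

For the rest of Section 4, the scaling sequence has an integrable profile $\varphi$. Put

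$$q_k=\|\varphi(h_k)^{1/2}\circ g_k\|,\qquad\lambda_k=\alpha_kq_k.$$

From (4), (6) and $\varphi\le1$,

$$f(x_k)-f(x_{k+1})\ge c_1\gamma_1\lambda_kq_k,\qquad\|x_{k+1}-x_k\|\le\gamma_2\lambda_k. \tag{12}$$

Extend $\varphi$ by $\varphi(t)=1$ for $t>1$, and let $\Phi(t)=\int_0^t\varphi^{-1/2}$. This function is continuous, increasing and concave on $[0,\infty)$, and $t\le\Phi(t)\le t+\Phi(1)$. It is the change of variables used in [8].

That change of variables does not preserve convexity. We therefore give each variable two new coordinates, one for each direction of motion. Define $z=(z^+,z^-):\mathcal F\to\Re^{2n}$ by

$$[z^+(x)]_i=\begin{cases}[x]_i,& i\in I_0,\\ \Phi([x]_i),& i\in I_1\cup I_2,\end{cases}\qquad [z^-(x)]_i=\begin{cases}-[x]_i,& i\in I_0\cup I_1,\\ \Phi(1-[x]_i),& i\in I_2.\end{cases}$$

All components of $z$ are concave. For $x\in\operatorname{int}(\mathcal F)$ and $y\in\mathcal F$, their tangent inequalities read

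$$[z^\pm(y)-z^\pm(x)]_i\le\frac{\pm[y-x]_i}{\sqrt{\varphi([h^\pm(x)]_i)}}. \tag{13}$$

**Lemma 4.** *Let $f$ be quasiconvex on a convex set $V\subset\mathcal F$, and suppose that for some $L\ge0$,*

$$f(y)\ge f(x)+\nabla f(x)^T(y-x)-\tfrac L2\|y-x\|^2,\qquad x,y\in V. \tag{14}$$

*Choose $\mu>0$ with $\sqrt n\,\mu+nL\hat\alpha\mu^2/2<c_1\gamma_1$, and let $S_k=\{y\in V:f(y)\le f(x_{k+1})\}$. If $x_k\in V$, then*

$$\operatorname{dist}\big(z(x_k),\operatorname{conv}z(S_k)\big)\ge\mu\lambda_k.$$

*Proof.* We may assume $r=\mu\lambda_k>0$. Suppose that a convex combination $\sum_j\theta_jz(y_j)$, with $y_j\in S_k$, lies within distance $r$ of $z(x_k)$. The point $y=\sum_j\theta_jy_j$ belongs to $S_k$ by quasiconvexity. By concavity of $z$, every component of $z(y)-z(x_k)$ is at least $-r$. Hence (13) gives

$$-r\,\varphi(h^+(x_k))^{1/2}\le y-x_k\le r\,\varphi(h^-(x_k))^{1/2}.$$

Use the left inequality where $[g_k]_i>0$ and the right one elsewhere. By the definition of $h$, we get $g_k^T(y-x_k)\ge-\sqrt n\,rq_k$. Moreover $\|y-x_k\|^2\le nr^2$. Since $\lambda_k\le\hat\alpha q_k$, inequality (14) implies

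$$f(x_k)-f(y)\le\big(\sqrt n\,\mu+nL\hat\alpha\mu^2/2\big)\lambda_kq_k<c_1\gamma_1\lambda_kq_k.$$

This contradicts (12), because $f(y)\le f(x_{k+1})$. ∎

A component of $z$ can increase very quickly when a variable moves away from its bound. It is enough to control the decreases.

**Lemma 5.** *For every $G>0$ there is $M>0$ such that, whenever $\|g_k\|_\infty\le G$, every component of $z(x_k)-z(x_{k+1})$ is at most $M\lambda_k$. If $\varphi(t)=t^{1+\nu}$ with $0\le\nu<1$, this holds for all $k$ with $M=2\gamma_2/(1-\nu)$.*

*Proof.* For the linear components, use (12). Any other component decreases only when its variable $[x]_i$ moves toward the corresponding bound. The decrease is then $\Phi(t)-\Phi(t-\Delta)$, where $t$ is the distance to that bound, $0<\Delta<t$, and

$$\Delta\le\gamma_2\alpha_k\varphi(t)\,|[g_k]_i|\le\gamma_2\sqrt{\varphi(t)}\,\lambda_k.$$

So it suffices to bound the decrease by a constant times $\Delta/\sqrt{\varphi(t)}$. Concavity and $\Phi(0)=0$ give

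$$\Phi(t)-\Phi(t-\Delta)\le\frac{\Delta\,\Phi(t)}t=B(t)\frac{\Delta}{\sqrt{\varphi(t)}},\qquad B(t)=\frac{\Phi(t)\sqrt{\varphi(t)}}t.$$

For the power profile, $B\le2/(1-\nu)$. If $\varphi(t)\ge ct$ on $(0,1]$ for some $c>0$, then $B\le2/\sqrt c$.

In the remaining case, $\varphi(t)/t\to0$ as $t\to0$. Choose $t_0>0$ such that $\gamma_2\hat\alpha G\varphi(t)\le t/2$ for $t\le t_0$. For such $t$ we have $\Delta\le t/2$, so the decrease is at most $\Delta/\sqrt{\varphi(t/2)}\le2\Delta/\sqrt{\varphi(t)}$. For $t>t_0$ we have $B(t)\le\Phi(t_0)/t_0$. ∎

**Lemma 6.** *Let $V$ and $\mu$ be as in Lemma 4, and let $Y\subset V$ be a nonempty set on which $f\le\inf_kf(x_k)$. Suppose that for $j\le k<l$ we have $x_k\in V$ and the conclusion of Lemma 5 holds with constant $M$. Then for every $\epsilon>0$,*

$$\sum_{j\le k<l}\|x_{k+1}-x_k\|\le\epsilon\|z(x_l)-z(x_j)\|_1+C\max_{j\le k<l}\operatorname{dist}(z(x_k),z(Y)), \tag{15}$$

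*where $C$ depends only on $\epsilon,n,\mu,M,\gamma_2$.*

*Proof.* Let $A=\sum_{j\le k<l}\lambda_k$. The total variation of a real sequence equals its net increase plus twice the sum of its decreases. Applying this to the $2n$ components of $z$ gives

$$\sum_{j\le k<l}\|z(x_{k+1})-z(x_k)\|\le\|z(x_l)-z(x_j)\|_1+4nMA.$$

The set $S_k$ contains $Y$ and $x_{k+1},\dots,x_{l-1}$. So Lemmas 3 and 4 give, for any $\epsilon'>0$,

$$\mu A\le\epsilon'\big(\|z(x_l)-z(x_j)\|_1+4nMA\big)+C_{2n}(\epsilon')\max_{j\le k<l}\operatorname{dist}(z(x_k),z(Y)).$$

Take $\epsilon'=\min\{\mu/(8nM),\ \epsilon\mu/(2\gamma_2)\}$, absorb the term in $A$ on the left, and use (12). ∎

*Proof of Theorem 1(2), cases (a) and (b).* In both cases $f$ is quasiconvex on $V$ and satisfies (14). The gradient is bounded on $V$, so Lemma 6 applies with $Y=\{y\in V:f(y)\le f(\hat x)\}$. Every limit point in $V$ belongs to $Y$. By compactness of $V$ and continuity of $z$,

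$$\operatorname{dist}(z(x_k),z(Y))\to0\quad\text{along the indices with }x_k\in V. \tag{16}$$

Suppose that infinitely many iterates lie outside $V$. There are arbitrarily large $j$ with $\|x_j-\hat x\|\le\rho/2$. For each, let $l>j$ be the first index with $x_l\notin V$. The left side of (15) is then at least $\rho/2$. Since the steps tend to zero, $\|z(x_l)-z(x_j)\|_1\le K$ for a constant $K>0$ independent of $j$. Taking $\epsilon=\rho/(4K)$ and letting $j\to\infty$ contradicts (16).

Thus $x_k\in V$ for all $k$ beyond some $j$. The right side of (15) stays bounded as $l\to\infty$. Hence the sequence has finite length, and its limit is $\hat x$. ∎

*Proof of Theorem 2.* By Lemma 1 and convexity, every limit point belongs to $X^*$. This settles the case $X^*=\emptyset$.

Otherwise apply Lemma 6 with $V=\mathcal F$, $L=0$, $\mu=c_1\gamma_1/(2\sqrt n)$, $Y=X^*$, $j=0$ and $\epsilon=1/(4\sqrt n)$. Note that

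$$\|z(x)-z(y)\|_1\le2\sqrt n\,\|x-y\|+2n\Phi(1).$$

Writing $\Lambda_l=\sum_{k<l}\|x_{k+1}-x_k\|$ and using $\|x_l-x_0\|\le\Lambda_l$, we obtain

$$\Lambda_l\le C\Big(1+\max_{k<l}\operatorname{dist}(x_k,X^*)\Big), \tag{17}$$

where $C$ depends only on $n,\nu,c_1,\gamma_1,\gamma_2$.

We next show that $\operatorname{dist}(y,X^*)=o(\|y\|)$ as $\|y\|\to\infty$ within $\{y\in\mathcal F:f(y)\le f(x_0)\}$. It suffices to consider a sequence $y_j$ in this set with $\|y_j\|\to\infty$ and $y_j/\|y_j\|\to e$. For $x^*\in X^*$ and $t\ge0$, the points $x^*+t(y_j-x^*)/\|y_j\|$ are eventually feasible and tend to $x^*+te$. By convexity their values tend to $f(x^*)$, so $x^*+te\in X^*$. Therefore

$$\operatorname{dist}(y_j,X^*)\le\big\|y_j-x^*-\|y_j\|e\big\|=o(\|y_j\|).$$

It follows that $C\operatorname{dist}(x_k,X^*)\le\frac12\|x_k-x_0\|+C''$ for all $k$ and some constant $C''$. Then (17) gives $\Lambda_l\le2(C+C'')$ for every $l$. So the sequence converges, and (17) yields the stated bound. ∎

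### 4.4 Subanalytic functions

We call a set or function *definable* if it is globally subanalytic. Compact subanalytic sets are definable. We use the following standard facts [13].

- Definability is preserved by first-order definitions, and in particular by differentiation.
- A definable subset of $\Re$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable function of $E>0$ has a convergent Puiseux expansion for small $E$, which may be differentiated term by term.

The next lemma is a weighted Łojasiewicz inequality. Its proof adapts Kurdyka's method [16] of selecting a curve across the level sets.

**Lemma 7.** *In case (c) there are $\kappa,\bar E\in(0,1)$ such that*

$$\|\varphi(h(x))^{1/2}\circ\nabla f(x)\|\ge\frac1{2n}E^{1-\kappa}\sqrt{\varphi(E^\kappa)} \tag{18}$$

*whenever $x\in\operatorname{int}(V)$ and $E=f(x)-f(\hat x)\in(0,\bar E)$.*

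*Proof.* Write $v_i(x)=[h(x)]_i\,|[\nabla f(x)]_i|$. For $R\ge1$, let $X(E,R)$ be the set of $x\in\operatorname{int}(V)$ with $f(x)-f(\hat x)=E$ such that, for every $i$,

$$v_i(x)\le RE,\qquad\text{and}\qquad\big(\,v_i(x)\le E/(2n)\ \text{ or }\ [h(x)]_i\ge1/R\,\big).$$

This family is definable and increases with $R$.

We claim that for fixed $R$ it is empty for all small $E>0$. Otherwise there is a bounded definable curve $x(E)\in X(E,R)$, defined for all small $E>0$. Its Puiseux expansion gives $Ex'(E)\to0$. Differentiating $f(x(E))=f(\hat x)+E$ gives

$$1=\sum_i[\nabla f(x(E))]_i\,[x'(E)]_i. \tag{19}$$

If $[h(x(E))]_i$ has a positive limit, then $[\nabla f(x(E))]_i=O(E)$, and the $i$-th term tends to zero.

Otherwise $[h(x(E))]_i\sim cE^a$ with $a,c>0$. For small $E$, this function coincides with one of $[x(E)]_i$ and $1-[x(E)]_i$. Hence $|[x'(E)]_i|\sim a[h(x(E))]_i/E$. If $a>1$, the $i$-th term tends to zero because the gradient is bounded. If $a\le1$, its absolute value is at most $1/(2n)+o(1)$, because eventually $[h(x(E))]_i<1/R$.

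The right side of (19) is thus at most $1/2+o(1)$. This contradiction proves the claim.

Consequently the definable function $\min\{1/E,\ \inf\{R\ge1:X(E,R)\ne\emptyset\}\}$ tends to infinity as $E\to0$. It therefore exceeds $E^{-\kappa}$ for some $\kappa\in(0,1)$ and all small $E$, so that $X(E,E^{-\kappa})=\emptyset$. Every $x$ as in the statement then has an index $i$ with

$$v_i(x)>E^{1-\kappa},\qquad\text{or}\qquad v_i(x)>E/(2n)\ \text{ and }\ [h(x)]_i<E^\kappa.$$

In the first case, (18) follows from $t\le\sqrt{\varphi(t)}\le1$ on $(0,1]$. In the second, it follows because $\sqrt{\varphi(t)}/t$ is nonincreasing. ∎

*Proof of Theorem 1(2), case (c).* We use the standard argument of [1]. Let $E_k=f(x_k)-f(\hat x)\downarrow0$. If some $E_k$ is zero, the sequence is eventually constant by (4). So assume that all $E_k$ are positive.

The function $\Psi(E)=\Phi(E^\kappa)$ is concave and increasing. When $\|x_k-\hat x\|<\rho$ and $E_k<\bar E$, Lemma 7 says that $\Psi'(E_k)q_k\ge\kappa/(2n)$. Together with (12), this gives

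$$\Psi(E_k)-\Psi(E_{k+1})\ge\Psi'(E_k)(E_k-E_{k+1})\ge c\,\|x_{k+1}-x_k\|,\qquad c=\frac{\kappa c_1\gamma_1}{2n\gamma_2}.$$

Choose $j$ with $E_j<\bar E$ and $\|x_j-\hat x\|+\Psi(E_j)/c<\rho$. By induction, all later iterates stay in $\mathcal B(\hat x,\rho)$, and their total length is at most $\Psi(E_j)/c$. ∎

## 5 A Counterexample

We now prove Theorem 3. In the run constructed below, the decrease of the first variable lets the line search accept steps that overshoot in the other two. When (5) fails, these oscillations have infinite total length, and the scalings convert them into motion along the solution set.

*Proof of Theorem 3.* Put $\beta=c_1/(1-c_1)$, and choose $\eta>0$ with $2\beta\eta^2D\le\min(\tau,1/2)$. Starting from $t_0=1$ and $r_0=\eta$, define

$$r_{k+1}=\eta\sqrt{\varphi(t_k)},\qquad\delta_k=\beta r_k(r_k+r_{k+1}),\qquad t_{k+1}=t_k-\delta_k.$$

We claim that $r_{k+1}\le r_k\le\sqrt D\,r_{k+1}$ for all $k$. This is clear for $k=0$. If it holds for $k$, then

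$$2\beta\eta^2\varphi(t_k)\le\delta_k\le2\beta\eta^2D\varphi(t_k)\le\min(\tau,1/2)\,t_k. \tag{20}$$

Hence $t_k/2\le t_{k+1}<t_k$, and the doubling condition gives the claim for $k+1$.

By (20), $t_k\downarrow0$, and so $r_k\downarrow0$. Moreover,

$$\infty=\int_0^1\frac{dt}{\sqrt{\varphi(t)}}\le\sum_k\frac{\delta_k}{\sqrt{\varphi(t_{k+1})}}\le2\beta\eta D^{3/2}\sum_kr_{k+1}.$$

Thus $\sum_kr_k=\infty$. We can therefore choose signs $e_k=\pm1$ so that the sequence

$$y_0=0,\qquad y_{k+1}=y_k-\tfrac12(-1)^ke_kr_k$$

rises until it exceeds $1$, then falls until it is negative, and repeats this forever. This sequence is bounded and does not converge.

Define $x_k$ by

$$[x_k]_1=t_k,\qquad[x_k]_2+[x_k]_3=(-1)^kr_k,\qquad[x_k]_2-[x_k]_3=y_k.$$

Let $b_k=(r_k+r_{k+1})/(2r_k)\in[1/2,1]$, and take

$$d_k=\big(\delta_k,\ b_k+e_k/4,\ b_k-e_k/4\big).$$

Here $g_k=(1,(-1)^kr_k,(-1)^kr_k)$ and $h_k=(t_k,1,1)$. By (20), the scaling sequence has profile $\varphi$. Direct substitution gives $x_{k+1}=x_k-d_k\circ g_k$.

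It remains to check that $\alpha_k=1$ is an acceptable step. We have $\hat\alpha_k=t_k/\delta_k\ge1/\tau$, so $1\le\min(\hat\alpha,\tau_k\hat\alpha_k)$. Next,

$$-g_k^Tp_k=\delta_k+r_k(r_k+r_{k+1})=\delta_k/c_1.$$

Since $f(x_k)-f(x_{k+1})\ge\delta_k$, condition (2) holds. Finally,

$$g_{k+1}^Tp_k=-\delta_k+r_{k+1}(r_k+r_{k+1})\ge-\delta_k=c_1g_k^Tp_k\ge c_2g_k^Tp_k,$$

which is (3). ∎

## 6 Discussions

For the family $d_k=c_k\circ h_k^{1+\nu}$ of [20], with multipliers $c_k$ bounded above and away from zero, our results settle iterate convergence on continuously differentiable convex functions that attain their minimum. Every run converges when $0\le\nu<1$. When $\nu\ge1$, some bounded runs do not. Strict complementarity and uniqueness of the solution play no part.

The proof for convex and quasiconvex functions relies on two features of the algorithm. First, $h$ damps only motion toward a bound, which is what allows all components of $z$ to be concave. Second, the Armijo condition separates each iterate from the hull of its successors in Lemma 4. Descent alone would not suffice, since steepest descent with exact line search can fail to converge on a smooth convex function [5].

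Several questions are left open. The constant in Lemma 2 grows rapidly with the dimension, and we have not tried to optimize it. The example in Section 5 uses varying multipliers and overshooting steps, so it makes no assertion about the fixed choice $d_k=h_k^2$ or about more restrictive line searches. We also do not know whether, in cases (a) and (b), the upper bound in (6) can be weakened to consistency.
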